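# Causal Discovery on Scale-Free Graphs with a Sublinear Number of Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many single-variable interventions are needed to learn a large generalized Barabási–Albert causal graph when each intervention reveals only which marginal distributions change. Suppose the graph has $d$ nodes, $m\ge2$ links per node and attractiveness $\kappa>0$, and put $\alpha=\frac{m+\kappa}{m(\kappa+1)}<1$. We show that $\tilde O(d^{\alpha})$ random interventions recover the directed edge set with precision and recall tending to one, although almost no edge has an intervened endpoint. Below this threshold, no adaptive policy asymptotically beats the empty graph or a random order. An *exact* causal order needs $\tilde\Theta(d^{\max\{\alpha,1/2\}})$ adaptive interventions, whereas non-adaptive designs need $(1-o(1))d$. The adaptive algorithm needs no model parameters, runs in $O(\log d)$ batches and is correct on every DAG. When the two thresholds differ, we also determine the optimal error between them.

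## 1 Introduction

A perturbation screen measures thousands of variables in every experiment, but each additional target has a cost. The basic design question is therefore how many variables must be perturbed before the causal structure can be read from the data.

Chevalley et al. (2025b) study this trade-off on large random graphs under $\epsilon$-interventional faithfulness, an assumption that allows latent confounding. For scale-free graphs in which each node is targeted with probability $p_{\rm int}$, they bound the expected false-negative rate (FNR) by $(1-p_{\rm int})^2$. This bound is small only when nearly every variable is perturbed. They give no lower bounds, and they leave adaptive policies open.

We show that, when interventions reveal all downstream effects, a polynomially small fraction of the variables suffices, and we find the optimal exponents. First, at about $d^\alpha$ interventions the problem passes from one in which almost nothing can be learned to one in which almost the whole *graph* can be learned. Second, adaptivity removes every remaining ordering error at a cost of about $d^{\max\{\alpha,1/2\}}$. Third, the $\sqrt d$ barrier is a property of the graph itself: every much smaller target set leaves many edges unresolved, however it is chosen.

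The mechanism is that a typical node has about $d^{1-\alpha}$ ancestors, so a sparse sample of them acts as a fingerprint. The main technical task is to control how often two fingerprints coincide or are nested, including for atypical nodes.

**Table 1: Summary of results.** Tildes hide powers of $\log d$.

| Graph model | Goal | Design | Interventions needed |
|---|---|---|---|
| Sparse Erdős–Rényi | vanishing FNR | any | $\Theta(d)$ |
| Barabási–Albert | edge set up to $o(d)$ errors | random or adaptive | $\tilde\Theta(d^{\alpha})$ |
| Barabási–Albert | exact causal order | adaptive | $\tilde\Theta(d^{\max\{\alpha,1/2\}})$ |
| Barabási–Albert | exact causal order | non-adaptive | $(1-o(1))d$ |

## 2 Related work

In the worst case, identifying a causal graph takes $d-1$ single-variable experiments (Eberhardt et al., 2006). Much smaller budgets are known for random graphs (Hu et al., 2014; Katz et al., 2019) and for individual instances (Choo et al., 2022). Those results start from the observational Markov equivalence class, so they use causal sufficiency and know the skeleton. We assume neither. The intervention-only method of Mazaheri et al. (2026) also works from marginal changes, and begins by intervening on every variable.

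Tian and Pearl (2001) group variables according to the changes that affect them, and our signatures are their tags. Chevalley et al. (2025a) introduce $\epsilon$-interventional faithfulness and prove, for the optimum of their score, the orientation criterion in Lemma 2(a). Subset relations between responses underlie nested effects models (Markowetz et al., 2007), which infer a network among the *perturbed* genes. Sampled reachability sets are also used to filter reachability queries (Wei et al., 2014) and to estimate the sizes of reachable sets (Cohen, 1997). Stage 1 of our algorithm adapts Cohen's idea. Reisach et al. (2026) study a related sorting criterion for observational data.

The exponent $1-\alpha$ is due to Janson and Lo (2024), who prove a limit law for the size of one ancestor set, building on Janson (2024). We borrow their combination of a backward exploration, a Yule process and the urn representation of Berger et al. (2014). Burghart (2026) computes the expected overlap of ancestor sets under uniform attachment. We need estimates for all pairs of nodes at once and for polynomially rare events, and we prove them directly. To our knowledge, neither sublinear recovery guarantee, nor either matching lower bound, was previously known.

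## 3 Definitions and Notations

Let $\mathcal G=(V,E)$ be the DAG of a structural causal model, with $V=[d]=\{1,\dots,d\}$. Write $A_j$ for the set consisting of $j$ and its ancestors. For an order $\pi$, let $f=D_{\rm top}(\mathcal G,\pi)$ be the number of edges $(i,j)$ with $\pi(i)>\pi(j)$ (Rolland et al., 2022). The FNR is $g=f/|E|$, and $\pi$ is a *causal order* if $f=0$.

**Assumption 1** ($\epsilon$-interventional faithfulness; Chevalley et al., 2025a). An intervention on $i$ moves the marginal law of $X_j$, $j\neq i$, by more than $\epsilon$ in a fixed statistical distance exactly when $i\in A_j$.

An intervention on $i$ thus returns the *response* $\{j:i\in A_j\}$. A *policy* chooses targets, observes their responses, and outputs an order or an edge set $\widehat E$. It may be randomized and adaptive. It has *budget* $n$ if it never uses more than $n$ targets. Nodes are shown to the policy under uniformly shuffled names.

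Our lower bounds also apply to methods that see entire joint distributions. Indeed, let sources equal $0$, let every other variable be the maximum of its parents, and let interventions set their target to $1$. This model satisfies Assumption 1 in total variation, and each interventional distribution is a function of the response.

Given the target set $\mathcal I$, the *signature* of $j$ is the observable set
$$S(j)=\mathcal I\cap A_j .$$
Distinct nodes outside $\mathcal I$ with equal signatures are *twins*, and an edge between twins is a *twin edge*. We write w.h.p. for "with probability tending to one as $d\to\infty$".

## 4 Theoretical Results

Auxiliary results are stated in Appendix A, and all proofs are in Appendix B.

### 4.1 Setting I: Fixed Graph

Signatures can only grow along an edge. Strict growth reveals the direction, while twins are interchangeable.

**Lemma 2** (Twin edges).

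(a) Sorting by increasing $|S(j)|$, with targets first among ties, misorients only twin edges.

(b) At any step of any policy, condition on $\mathcal G$, the policy's coins and observations, and the true identities of its targets. The law of the naming is invariant under permutations within twin classes. In particular, any output order misorients a $\mathrm{Bin}(r,1/2)$ number of any $r$ node-disjoint twin edges.

This symmetry limits how quickly a policy can reach new nodes.

**Lemma 3** (Coverage). If $|A_j|\le\sigma$ for all $j$, then under any policy with budget $n$ the expected number of nodes with nonempty signature is at most $n\sigma$.

Our adaptive algorithm first ranks the nodes by their approximate number of ancestors. It then samples mostly from the top of this ranking. Put $x=\lceil\log^2d\rceil$.

**Algorithm.**

1. Initially all nodes are active. In round $\ell=0,\dots,\lceil\log_2d\rceil$, target each active node independently with probability $p_\ell=\min\{1,2^\ell/d\}$. Then deactivate every node that lies in at least $x$ of this round's responses. Let $\ell(v)$ be the last round that $v$ enters active. Rank the nodes by decreasing $\ell(v)$.
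2. A *pass with parameter $n$* targets the node of rank $r$ with probability $\min\{1,n/r\}$, independently for all $r$. Make passes with $n=1,2,4,\dots$, and stop once at most $n$ nodes have a twin.
3. Target every node that still has a twin, and sort as in Lemma 2(a).

**Lemma 4** (Correctness and ranking). On every DAG the algorithm outputs a causal order after $O(\log d)$ batches. Stage 1 uses at most $8x\sum_v|A_v|^{-1}+o(1)$ interventions in expectation. W.h.p., $|A_u|\le4x|A_v|$ whenever $u$ is ranked before $v$.

### 4.2 Setting II: Erdős–Rényi Graphs

Sparse Erdős–Rényi graphs provide a baseline in which no sublinear budget works.

**Corollary 5.** For edge probability $c/d$ with $c>0$ fixed, there is $\delta>0$ such that every policy with budget $\delta d$ has $g\ge\delta$ w.h.p.

### 4.3 Setting III: Generalized Barabási–Albert Graphs

Fix an integer $m\ge2$ and a real $\kappa>0$. We use the sequential form of the model of Barabási and Albert (1999) and Dorogovtsev et al. (2000). Each node $j=2,\dots,d$ makes $m$ successive *draws* from $[j-1]$. A draw selects $v$ with probability proportional to $\kappa$ plus the number of earlier draws that selected $v$. The selected nodes are the parents of $j$. Thus edges point from old to young, as in Chevalley et al. (2025b), and $d-1\le|E|\le md$. The degree exponent is $\gamma=2+\kappa/m$. Define
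$$\alpha=\frac{m+\kappa}{m(\kappa+1)},\qquad \theta=\max\{\alpha,1/2\}.$$

To recover edges, fix a threshold $\tau$ and call $i$ *large* if $|S(i)|\ge\tau$. The *candidates* for $j$ are the large nodes $i\ne j$ with $S(i)\subseteq S(j)$. Keep those candidates whose signature is contained in that of no other candidate. If at most $m$ are kept, declare them the parents of $j$, and otherwise declare none. This polynomial-time rule defines $\widehat E_\tau$.

**Theorem 6** (Threshold for graph recovery). There is $b=b(m,\kappa)$ such that:

1. If nodes are targeted independently with probability $p_{\rm int}\ge d^{\alpha-1}\log^bd$, then $|\widehat E_\tau\triangle E|=o(d)$ w.h.p., for a threshold $\tau$ depending only on $d,m,\kappa,p_{\rm int}$.
2. Every policy with budget $d^\alpha/\log^bd$ has
$$\mathbb E\,\frac{|\widehat E\triangle E|}{|E|}\ge1-o(1),\qquad \mathbb E\,g\ge\frac12-o(1).$$

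An exact order requires resolving the rare edges whose endpoints have nearly the same ancestors. These edges create a second threshold.

**Theorem 7** (Threshold for an exact causal order). There is $b=b(m,\kappa)$ such that:

1. W.h.p. the algorithm of Section 4.1 uses at most $d^\theta\log^bd$ interventions.
2. Every policy with budget $d^\theta/\log^bd$ outputs a causal order with probability $o(1)$.
3. For each fixed $\delta>0$, every non-adaptive policy with budget $(1-\delta)d$ outputs a causal order with probability $o(1)$.

For $\alpha\ge1/2$, the optimal FNR therefore falls from that of coin flipping to exactly zero within a polylogarithmic factor of the budget. For $\alpha<1/2$ there is an intermediate regime.

**Theorem 8** (Error between the thresholds). Let $\alpha<1/2$. There is $b=b(m,\kappa)$ such that the following holds for $d^\alpha\log^bd\le n\le\sqrt d/\log^bd$. Some policy with budget $n$ has $f=\tilde O(d/n)$ w.h.p., and every policy with budget $n$ has $f=\tilde\Omega(d/n)$ w.h.p.

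Chevalley et al. (2025b) simulate $m=3$ with $\kappa=1,3,9$. These give $\alpha=2/3,\,1/2,\,2/5$ and $\theta=2/3,\,1/2,\,1/2$. Heavier tails make discovery more expensive, since $\alpha\to1$ as $\gamma\downarrow2$.

## 5 Limitations

Our upper bounds need Assumption 1 in full, with every downstream shift detected correctly. They do not cover its children-only variant, which Chevalley et al. (2025b) use for their random-graph deviation bounds. The old-to-young orientation matters, and some benchmarks orient edges differently. We have not optimized the logarithmic factors and report no simulations, so the theorems identify exponents and do not prescribe a budget for a given finite $d$.

## 6 Conclusion

On generalized Barabási–Albert graphs, marginal shifts from $\tilde\Theta(d^\alpha)$ interventions determine almost all edges, and $\tilde\Theta(d^{\max\{\alpha,1/2\}})$ adaptive interventions determine a causal order. No policy improves either exponent. A natural next question is how these thresholds move when effects fade along long paths.

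## References

- A.-L. Barabási and R. Albert (1999). Emergence of scaling in random networks. *Science* 286.
- N. Berger, C. Borgs, J. Chayes and A. Saberi (2014). Asymptotic behavior and distributional limits of preferential attachment graphs. *Ann. Probab.* 42.
- F. Burghart (2026). Ancestries in random $d$-DAGs. arXiv:2606.30475.
- M. Chevalley, P. Schwab and A. Mehrjou (2025a). Deriving causal order from single-variable interventions: guarantees & algorithm. *ICLR*.
- M. Chevalley, A. Mehrjou and P. Schwab (2025b). Theoretical guarantees for causal discovery on large random graphs. arXiv:2511.02536.
- D. Choo, K. Shiragur and A. Bhattacharyya (2022). Verification and search algorithms for causal DAGs. *NeurIPS*.
- E. Cohen (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55.
- S. Dorogovtsev, J. Mendes and A. Samukhin (2000). Structure of growing networks with preferential linking. *Phys. Rev. Lett.* 85.
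- F. Eberhardt, C. Glymour and R. Scheines (2006). $N-1$ experiments suffice to determine the causal relations among $N$ variables. *Innovations in Machine Learning*.
- P. Erdős and A. Rényi (1960). On the evolution of random graphs. *Publ. Math. Inst. Hung. Acad. Sci.* 5.
- H. Hu, Z. Li and A. Vetta (2014). Randomized experimental design for causal graph discovery. *NeurIPS*.
- S. Janson (2024). The number of descendants in a random directed acyclic graph. *Random Struct. Algorithms* 64.
- S. Janson and T. Y. Y. Lo (2024). The number of descendants in a preferential attachment graph. Preprint.
- D. Katz, K. Shanmugam, C. Squires and C. Uhler (2019). Size of interventional Markov equivalence classes in random DAG models. *AISTATS*.
- F. Markowetz, D. Kostka, O. Troyanskaya and R. Spang (2007). Nested effects models for high-dimensional phenotyping screens. *Bioinformatics* 23.
- B. Mazaheri, J. Zhang and C. Uhler (2026). Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.
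- A. Reisach, A. Chambaz, G. Blanchard and S. Weichwald (2026). A topological sorting criterion for random causal directed acyclic graphs. arXiv:2605.06288.
- P. Rolland et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
- J. Tian and J. Pearl (2001). Causal discovery from changes. *UAI*.
- H. Wei, J. X. Yu, C. Lu and R. Jin (2014). Reachability querying: an independent permutation labeling approach. *PVLDB* 7.

## A Additional theoretical results

Throughout, $d$ is large, $L=\log d$, $x=\lceil L^2\rceil$, $A_0=\emptyset$, and
$$\chi=\frac\kappa{m+\kappa},\qquad a=(m-1)\chi,\qquad \nu=\frac a{1+a}=1-\alpha,\qquad \Lambda=L^{6/\chi}.$$
We often use $a(1-\nu)=\nu$ and $m\chi>a>\nu$. A node $v$ is *above* $k$ if $v>k$.

The relation $X\lesssim Y$ means $X\le L^cY$ for a constant $c=c(m,\kappa)$. While a constant is still to be chosen, hidden exponents do not depend on it. A probability is *negligible* if it is $d^{-\omega(1)}$.

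### A.1 Independent draws

**Lemma 9** (Urn representation; cf. Berger et al., 2014). Let $B_1=1$, and let $B_t\sim\mathrm{Beta}(\kappa,(m+\kappa)(t-1))$, $t\ge2$, be independent. Put $W_0=0$, $W_1=1$, $W_t=W_{t-1}/(1-B_t)$ and $w_t=W_t-W_{t-1}=B_tW_t$. The graph can be generated so that, given $(B_t)$, all draws are independent and a draw of $j$ selects $v<j$ with probability $w_v/W_{j-1}$. W.h.p.,
$$t^\chi/L\le W_t\le Lt^\chi,\qquad B_t\le L^2/t\qquad(1\le t\le d).\tag{1}$$

From now on we condition on weights satisfying (1), and write $w(C)=\sum_{t\in C}w_t$. Since $w_t\le L^3t^{\chi-1}$, we have $w(C)\le L^3|C|^\chi/\chi$. Hence
$$|C|\le3s/\Lambda\quad\Longrightarrow\quad w(C)\le W_s/L.\tag{2}$$

We explore ancestors backwards. To *expand* a node is to reveal its draws. The draws of unexpanded nodes remain independent of everything revealed.

**Lemma 10** (Upper bounds). W.h.p., for all $1\le s\le j\le d$, we have $|A_j\setminus[s]|\lesssim(j/s)^a$ and $|A_j|\lesssim j^\nu$, and $j$ has $\lesssim d/j$ children.

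### A.2 Growth of differences between ancestor sets

A modest difference among young ancestors forces a large difference among old ones. We first show this with constant probability, and then for all pairs at once.

**Lemma 11** (Growth). Let $s\le k$, and suppose $R=(W_k/W_s)^{m-1}\le s/\Lambda$ and $|C|\le s/\Lambda$. Draw a node of $[k]$ with probability proportional to $w$, and explore backwards without expanding nodes of $C\cup[s]$. With probability at least $1/(40m^2)$, the exploration reaches at least $R/8$ nodes of $[s]\setminus C$.

**Lemma 12** (Amplification). W.h.p. the following holds for all $i\ge0$, $j\geq1$ and $s\le k$ such that $R=(W_k/W_s)^{m-1}\le s/\Lambda$ and $|A_i\cup A_j|\le s/\Lambda$. If $|A_j\setminus(A_i\cup[k])|>x$, then at least $R/8$ nodes of $[s]\setminus A_i$ have a child in $A_j\setminus[s]$.

For $1\le D\le d$ put $s(D)=\lceil L^{c_1}D^\nu\rceil$. By (1) and Lemma 10, we can fix $c_1$ so that $s(D)/\Lambda$ exceeds each of the following: $x$; $m|A_j|$ for all $j\le D$ (w.h.p.); and $(W_k/W_s)^{m-1}$ for all $s(D)\le s\le k\le D$.

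**Corollary 13.** W.h.p.:

(a) The conclusion of Lemma 12 holds whenever $i,j\le D$ and $s(D)\le s\le k\le D$. Here $R/8\gtrsim(k/s)^a$.

(b) For all $j,k$, if $|A_j\setminus[k]|>x$ then $|A_j|\gtrsim k^\nu$.

### A.3 Atypically small explorations

The next lemma bounds the probability that an exploration stays small and also reaches prescribed nodes.

**Lemma 14.** Let $k\ge x\Lambda$, $M\subseteq C$, $|M|\le m$, $|C|\le2k/\Lambda$ and $j\notin C\cup[k]$. Let $P$ consist of $j$ and all nodes having a directed path to $j$ that avoids $C\cup[k]$. Then, even conditionally on the draws of the nodes of $C$,
$$\mathbb P\big(|P|\le x\text{ and each }t\in M\text{ has a child in }P\big)\lesssim\omega_j(k,M):=k^{\chi(m-|M|)}\,j^{-m\chi}\prod_{t\in M}t^{\chi-1}.$$

If $C$ is closed under taking ancestors, then $P=A_j\setminus(C\cup[k])$.

**Corollary 15.**

(a) W.h.p., $\#\{j:|A_j|\le y\}\lesssim y^{1/\nu}+d(y/d^\nu)^{m\chi/\nu}$ for all $y\ge1$, and $\sum_j|A_j|^{-1}\lesssim d^\alpha$.

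(b) Put $h=\lceil d/L^{c_2}\rceil$, and call $v$ *rich* if $|A_v\setminus[h]|>x$. For a sufficiently large constant $c_2$, the expected weight of the nodes that are not rich is at most $d^\chi/L^2$.

We fix this $c_2$. Rich nodes lie above $h$, and w.h.p. they all have $\gtrsim d^\nu$ ancestors by Corollary 13(b).

### A.4 Counting twins

**Lemma 16** (Few twins). Let $n\ge d^\alpha$. After Stage 1 and a pass with parameter $n$, w.h.p. the number of nodes with a twin is $\lesssim d^\alpha+d/n$.

**Lemma 17** (Unavoidable twins).

(a) W.h.p. there are $\gtrsim d^\alpha$ node-disjoint edges $(u,j)$ with $A_j=A_u\cup\{j\}$.

(b) Let $\alpha<1/2$ and $1\le n\le\sqrt d/L^b$, with $b$ sufficiently large. W.h.p., *every* set of at most $n$ targets leaves $\gtrsim d/n$ node-disjoint twin edges.

## B Proofs

In first-moment bounds that invoke Lemma 10, we count only outcomes in which the sets already revealed obey that lemma. This does not affect w.h.p. conclusions.

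**Proof of Lemma 2.** (a) For an edge $(i,j)$ we have $S(i)\subseteq S(j)$. If the inclusion is strict, $i$ comes first. If equality holds, then $j\notin\mathcal I$ because $j\notin A_i$. So either $i\in\mathcal I$ wins the tie, or $i$ and $j$ are twins.

(b) Permuting names within twin classes changes no target and no response. By induction on the steps, the policy runs identically. The naming is uniform, so its conditional law is invariant. Swapping the endpoints of disjoint twin edges independently gives the binomial law. ∎

**Proof of Lemma 3.** Let $U$ be the current set of nodes with empty signature. A target outside $U$ has no descendant in $U$. A target inside $U$ is uniform on $U$ by Lemma 2(b). It therefore removes on average $|U|^{-1}\sum_{j\in U}|A_j\cap U|\le\sigma$ nodes from $U$. ∎

**Proof of Lemma 4.** Additional targets never create twins. Hence none remain after Stage 3, and Lemma 2(a) applies. Stage 2 stops at the latest when $n\ge d$.

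By induction, the active set is closed under taking ancestors. An active node $v$ therefore lies in $\mathrm{Bin}(|A_v|,p_\ell)$ responses in round $\ell$. By Chernoff bounds, except with negligible probability, it is deactivated if $p_\ell|A_v|\ge2x$ and stays active if $p_\ell|A_v|\le x/2$. Thus $1\le p_{\ell(v)}|A_v|\le4x$ for all $v$, which gives the ranking claim. The rates $p_\ell\le4x/|A_v|$ sum to at most $8x/|A_v|$ when that bound is below one, and a node need only be targeted once. This gives the cost. ∎

**Proof of Corollary 5.** W.h.p. there are $(c/2+o(1))d$ edges, of which $(ce^{-2c}/2+o(1))d$ are isolated (Erdős and Rényi, 1960). An isolated edge without a targeted endpoint is a twin edge. Apply Lemma 2(b). ∎

**Proof of Lemma 9.** Carry out a draw of $j$ by asking whether it equals $t$, for $t=j-1,j-2,\dots$, until the answer is yes. Once $t$ has made its own draws, its attachment weight is $\kappa$ and that of $[t-1]$ is $(m+\kappa)(t-1)$. Every later question at level $t$ is answered in proportion to these two weights, and adds one to the chosen side. The answers can therefore be read from independent Pólya urns. De Finetti's theorem gives the representation.

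For $t\ge2$, the independent variables $-\log(1-B_t)$ have means $\chi/t+O(t^{-2})$ and variances $O(t^{-2})$. So $\log W_t-\chi\log t$ converges almost surely, which gives the first part of (1). For the second part, use $\mathbb EB_t^r\le((\kappa+r)/t)^r$ with $r=\lceil L\rceil$, Markov's inequality and a union bound. ∎

**Proof of Lemma 10.** Realize a draw from $[k]$ as a point $\zeta W_k$, with $\zeta$ uniform on $(0,1)$. It selects the node $v$ with $W_{v-1}<\zeta W_k\le W_v$. The draws of $v$ are then points $\zeta'W_{v-1}<\zeta'\zeta W_k$.

Place independent uniforms on an infinite $m$-ary forest. When a node is first discovered at some position of the forest, use the children of that position for its draws. Discovered nodes above $s$ then correspond to distinct positions at which the product of uniforms exceeds $W_s/W_k$. Taking logarithms, their number is at most the number of splits by time $\log(W_k/W_s)$ in a Yule process whose particles split into $m$ at rate one.

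Started from $m-1$ particles, this process has $(m-1)(r+1)$ particles after $r$ splits. Hence
$$1+\#\text{splits is geometric with mean }(W_k/W_s)^{m-1}.\tag{3}$$
Since $m\le2(m-1)$, the size $|A_j\setminus[s]|$ is dominated by the sum of two such variables with $k=j$. It exceeds $8L(W_j/W_s)^{m-1}$ with probability $O(d^{-4})$. This proves the first claim, and $s=\lceil j^\nu\rceil$ gives the second. The number of draws selecting $j$ has mean at most $mdB_j$, so a Chernoff bound gives the third. ∎

**Proof of Lemma 11.** Explore nodes in decreasing order. Let $Z_t$ be the number of unresolved draws known to lie in $[t]$, so $Z_k=1$. Given the past, these draws are independent with law proportional to $w$ on $[t]$. Therefore
$$Z_{t-1}=Z_t-Y_t+m\mathbf 1\{Y_t\ge1,\ t\notin C\},\qquad Y_t\sim\mathrm{Bin}(Z_t,B_t).$$
Put $R_t=(W_k/W_t)^{m-1}$. By (3), $\mathbb EZ_t^2\le2m^2R_t^2$. Also,
$$\mathbb E[Z_{t-1}\mid Z_t]\ge(1+(m-1)B_t)Z_t-\tfrac m2B_t^2Z_t^2-mB_tZ_t\mathbf 1\{t\in C\}.$$
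Let $z_t=\mathbb EZ_t/R_t$. Since $R_t=(1-B_t)^{m-1}R_{t-1}$, for $s<t\le k$ we obtain
$$z_{t-1}\ge z_t-O\big(RB_t^2+B_t\mathbf 1\{t\in C\}\big).$$
By (1), these errors sum to $O((RL^4+|C|L^2)/s)=o(1)$. So $\mathbb EZ_s\ge R/2$, and the Paley–Zygmund inequality gives $\mathbb P(Z_s\ge R/4)\ge1/(32m^2)$.

On that event, reveal $\lceil R/4\rceil$ of the remaining draws in turn. By (2), each hits $C$ or an earlier value with probability at most $1/L$. With probability at least $1-2/L$, at least half of them do neither. ∎

**Proof of Lemma 12.** Fix $i,j,s,k$ and reveal $A_i$. Explore $P=A_j\setminus(A_i\cup[k])$ from $j$. For a draw that falls in $[k]$, reveal only this fact. Abort if more than $s/\Lambda$ nodes, counting $A_i$, have been discovered, since the hypothesis then fails.

Call a draw a *collision* if it selects an already discovered node above $k$. By (2), this has conditional probability at most $1/L$. Except with negligible probability, for every $q>x$ there are at most $q/2$ collisions among the first $mq$ draws. If $|P|=q>x$, the number of draws into $[k]$ is then at least $mq-(q-1)-q/2>x/2$.

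These draws are independent with law proportional to $w$ on $[k]$. Apply Lemma 11 to them successively, taking $C$ to be all nodes discovered so far and aborting between trials if $|C|>s/\Lambda$. One success gives the conclusion. The probability that all trials fail is at most $(1-1/(40m^2))^{x/2}$, which is negligible. A union bound over $O(d^4)$ choices finishes the proof. ∎

**Proof of Corollary 13.** Part (a) follows from the choice of $s(D)$. For (b), put $s=s(k)$. If $s>k$, then $k\lesssim1$ and there is nothing to prove. Otherwise, either $|A_j|>s/\Lambda\gtrsim k^\nu$, or Lemma 12 with $i=0$ gives $|A_j|\gtrsim(k/s)^a\gtrsim k^\nu$. ∎

**Proof of Lemma 14.** Put $Y=x^2W_k$ and
$$\varphi(y)=\big(1+(y/Y)^{m-1}\big)^{-1/(m-1)}.$$
Then $\varphi(y)\le\min\{1,Y/y\}$ and $(y\varphi(y))'=\varphi(y)^m$. In particular, $y\varphi(y)$ is increasing. For $u>k$ and $z\in(W_{u-1},W_u]$, it follows that
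$$\varphi(W_{u-1})\le\varphi(z)/(1-B_u)\le(1+1/x)\varphi(z).\tag{4}$$

Explore $P$ one draw at a time, and stop when no draw is pending or $x+1$ nodes have been found. Give each pending draw of a node $v$ the value $\varphi(y)$, where $y=W_{v-1}\ge W_k$. When the draw is revealed, replace its value by:

- $\varphi(W_{u-1})^m$, the product of the values of the new pending draws, if it discovers a new node $u\in P$;
- $1+W_k/(xw_t)$ if it selects $t\in M$;
- $1$ otherwise.

We claim that the replacement has conditional mean at most $(1+c/x)\varphi(y)$, for some $c=c(m)$. If $y\le xW_k$, the mean is at most $1+m/x$, while $\varphi(y)\ge(1+1/x)^{-1}$.

Suppose $y>xW_k$. By (2), $C$ and the discovered nodes have total weight at most $W_k/L$. By (4), the mean is at most
$$\frac{W_k(1+1/L+m/x)}y+\frac{(1+1/x)^m}y\int_0^y\varphi(z)^m\,dz\le\frac{2W_k}y+(1+1/x)^m\varphi(y).$$
Here $y\varphi(y)\ge xW_k/2$, so the first term is at most $4\varphi(y)/x$. This proves the claim.

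The product of all values, divided by $(1+c/x)^{\#\text{revealed draws}}$, is therefore a nonnegative supermartingale. It starts at $\varphi(W_{j-1})^m\le(x^2W_k/W_{j-1})^m$. On the event in the lemma, at most $mx$ draws are revealed and none stays pending. Its final value is then at least $e^{-cm}\prod_{t\in M}W_k/(xw_t)$. Markov's inequality and (1) give the bound. The event depends only on draws of nodes outside $C$, which justifies the conditioning. ∎

**Proof of Corollary 15.** Apply Lemma 14 with $C=M=\emptyset$, increasing $k$ to $\lceil x\Lambda\rceil$ if necessary. For all $j,k\ge1$ this gives
$$\mathbb P(|A_j\setminus[k]|\le x)\lesssim\min\{1,(k/j)^{m\chi}\}.\tag{5}$$

(a) By Markov's inequality, w.h.p. for every power of two $k\le d$, the number of $j$ with $|A_j\setminus[k]|\le x$ is $\lesssim k+d(k/d)^{m\chi}$. By Corollary 13(b), for a suitable power of two $k\lesssim y^{1/\nu}$ these nodes include all $j$ with $|A_j|\le y$. If this $k$ exceeds $d$, the first claim is trivial.

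For the sum, nodes with $|A_j|>d^\nu$ contribute at most $d^\alpha$. For dyadic $y\le2d^\nu$, those with $y/2<|A_j|\le y$ contribute
$$\lesssim y^{1/\nu-1}+(d/y)(y/d^\nu)^{m\chi/\nu}\lesssim d^\alpha,$$
because both terms increase with $y$.

(b) By (5), the expected weight is $\lesssim\sum_vv^{\chi-1}\min\{1,(h/v)^{m\chi}\}=O(h^\chi)$. ∎

**Proof of Lemma 16.** It suffices to count nodes $j$ that have a twin $i<j$. We do so separately for $j\in(D/2,D]$, where $D=d,d/2,d/4,\dots$ and $D\ge1$.

*Step 1: Twins differ in few young ancestors.* Put $s=s(D)$. By Lemmas 4 and 10 and Corollary 15(a), every node $v\le s$ has rank
$$\lesssim s+d(s/d)^{m\chi}\lesssim D^\nu+d^\alpha.$$
Here we used $(1-\nu)m\chi>\nu$. Since $n\ge d^\alpha$, the pass targets $v$ with probability $\gtrsim q:=\min\{1,n/D^\nu\}$.

Put $k=\lceil L^csq^{-1/a}\rceil$. Choose $c$ so that this probability, multiplied by the count $R/8$ of Corollary 13(a), is at least $3L$ whenever $k\le D$. With $\xi=(k/D)^\chi$ we have
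$$D\xi^{m-1}\lesssim D^{1-\nu}/q\le d^\alpha+d/n.\tag{6}$$
Our goal is to bound the count by $\lesssim D\xi^{m-1}$. This is trivial if $k>D/2$, so assume $k\le D/2$.

Take $i,j\le D$ with $|A_j\setminus(A_i\cup[k])|>x$. By Corollary 13(a), the pass misses $A_j\setminus A_i$ with probability at most $d^{-3}$. Thus w.h.p., for all $D$, any twins $i<j\le D$ satisfy
$$|A_j\setminus(A_i\cup[k])|\le x,\qquad|A_i\setminus(A_j\cup[k])|\le x.\tag{7}$$

*Step 2: Witnesses.* Given $i<j$ satisfying (7), with $j>D/2$, let $M^*$ consist of the nodes of $(A_i\cap A_j)\setminus[k]$ that have no proper descendant in that set. Let the *witness* $M$ consist of the $r=\min\{m,|M^*|\}$ largest elements of $M^*$. Set $k_M=k$ if $r<m$, and $k_M=\min M$ if $r=m$. Put $A_M=\bigcup_{t\in M}A_t$.

Every node of $A_i\cap A_j$ above $k_M$ lies in $A_t$ for some $t\in M^*$ above $k_M$, and such a $t$ belongs to $M$. Hence the sets
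$$P_j=A_j\setminus(A_M\cup[k_M]),\qquad P_i=A_i\setminus(A_M\cup[k_M])$$
are disjoint. By (7), each has at most $x$ nodes.

Each $t\in M$ has a child in $P_j$. Indeed, $t\le i<j$, and the next node on a path from $t$ to $j$ is outside $A_i$ by the definition of $M^*$. If $r\ge2$, then $i\notin A_j$, since otherwise $M^*\subseteq\{i\}$. In that case $i>\max M$, and each $t\in M$ also has a child in $P_i$.

*Step 3: A fixed witness.* Fix $M$ and reveal $A_M$, which has at most $s/\Lambda$ nodes. We have $\omega_j(k_M,M)=\omega_j(k,M)$, because the first argument plays no role when $r=m$. Put $e_t=t^{\chi-1}D^{-\chi}$. By Lemma 14 with $C=A_M$, the expected number of $j\in(D/2,D]$ with witness $M$ is
$$\lesssim\mu_M:=D\xi^{m-r}\prod_{t\in M}e_t.\tag{8}$$
If $r\ge2$, we may instead apply Lemma 14 first to $i$ with $C=A_M$, and then to $j$ with $C=A_M\cup P_i$. Enlarging $C$ does not change $P_j$ when $P_i\cap P_j=\emptyset$. So the same expectation is also
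$$\lesssim\mu_M\sum_{\max M<i\le D}\omega_i(k,M).\tag{9}$$

*Step 4: Summing over witnesses.* We use $D^{-\chi}\le\xi\le1$ and $\sum_{t\le D}e_t=O(1)$. For $r\le1$, the bounds (8) sum to $O(D\xi^{m-1})$.

Suppose $r\ge2$ and $m\chi\le1$. The sum in (9) is then $\lesssim\mu_M$. Since $\chi\le1/2$, we have $\min\{\mu_M,\mu_M^2\}\le\mu_M^{1/(1-\chi)}$. Moreover, $e_t^{1/(1-\chi)}=D^{-\chi/(1-\chi)}/t$. Witnesses of size $r$ therefore contribute
$$\lesssim\big(D^{1-r\chi}\xi^{m-r}\big)^{1/(1-\chi)}\le\big(D^{1-\chi}\xi^{m-1}\big)^{1/(1-\chi)}\le D\xi^{m-1}.$$

Suppose $r\ge2$ and $m\chi>1$. With $u=\max M$, the sum in (9) is at most a constant times
$$u\,\omega_u(k,M)=u\,(k/u)^{\chi(m-r)}\prod_{t\in M}\frac{(t/u)^\chi}t\le\prod_{t\in M\setminus\{u\}}\frac1t.$$
Since $\sum_te_t/t=O(D^{-\chi})$, witnesses of size $r$ contribute $\lesssim D\xi^{m-r}D^{-\chi(r-1)}\le D\xi^{m-1}$.

Sum over $r\le m$ and over $D$, and apply (6) and Markov's inequality. ∎

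**Proof of Lemma 17.**

*Step 1: Universal ancestors.* Fix $s$ with $s(d)\le s\le h$, and put $N=(W_h/W_s)^{m-1}/8\gtrsim(d/s)^a$. By Corollary 13(a) with $i=0$, w.h.p. for every rich $u$ the nodes of $A_u\setminus[s]$ make at least $N$ draws into $[s]$. For $v\le s$ define
$$F_v=w(\{y\le s:v\in A_y\})/W_s,$$
and call $v$ *universal* if $F_v\ge3L/N$.

Condition on the graph on $[s]$, on which later draws fall in $[s]$, and on the values of the other later draws. The draws into $[s]$ remain independent. Any $N$ or more of them all miss $\{y:v\in A_y\}$ with probability at most $e^{-NF_v}$, which is at most $d^{-3}$ for universal $v$. Thus w.h.p. every universal node is an ancestor of every rich node.

*Step 2: Special edges.* Let $T$ be the set of rich nodes $u\le d/2$. By Corollary 15(b), w.h.p. $w(T)\ge W_{\lfloor d/2\rfloor}/2$. Condition on a graph on the first $\lfloor d/2\rfloor$ nodes in which this holds and Step 1 holds for $T$.

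For $K\subseteq[s]$, call an edge $(u,j)$ with $j>d/2$ *$K$-special* if the first draw of $j$ is $u\in T$ and its other draws lie in $K$. Different $j$ are independent, and the mean number of such edges is
$$\lambda_K\gtrsim d\,(w(K)/W_d)^{m-1}.$$
With probability at least $1-e^{-\lambda_K/8}$ there are at least $\lambda_K/2$ of them. By Lemma 10, nodes of $T$ have $\lesssim1$ children. So we can then select $\gtrsim\lambda_K$ node-disjoint special edges.

*Step 3: Part (a).* Take $s=s(d)$, so that $3LW_s/N\lesssim d^{\nu(\chi-1)}$. Put $s'=\lfloor d^\nu/L^c\rfloor$ and $K=\{v\le s':w_v\ge W_{s'}/(2s')\}$. Then $w(K)\ge W_{s'}/2$. Each $v\in K$ satisfies
$$F_vW_s\ge w_v\ge\tfrac12L^{c(1-\chi)-1}d^{\nu(\chi-1)}.$$
Fix $c$ so large that every node of $K$ is universal. Every $K$-special edge $(u,j)$ then has $A_j=A_u\cup\{j\}$, and $\lambda_K\gtrsim d\cdot d^{(\nu-1)a}=d^\alpha$.

*Step 4: Part (b).* Take $s=\lfloor d/(L^cn^{1/a})\rfloor$, with $c$ fixed so that $s\le h$ and $N\ge6Ln$. Since $\alpha<1/2$ means $a>1$, we have $1-1/(2a)>\nu$, and hence $s\ge s(d)$. For $|\mathcal I|\le n$ put
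$$K_{\mathcal I}=\{y\le s:\text{every node of }\mathcal I\cap A_y\text{ is universal}\}.$$
Each target that is not universal excludes weight at most $3LW_s/N$. Thus $w(K_{\mathcal I})\ge W_s/2$, and $\lambda_{K_{\mathcal I}}\gtrsim d/n$.

There are at most $e^{2nL}$ target sets, and $d/n\ge nL^{2b}$. For large $b$, a union bound gives $\gtrsim d/n$ node-disjoint $K_{\mathcal I}$-special edges simultaneously for all $\mathcal I$. At most $n$ of them meet $\mathcal I$. For any other such edge $(u,j)$, each target in $A_j$ either lies in $A_u$ or is universal, and universal nodes lie in $A_u$ too. Hence $S(j)=S(u)$. ∎

**Proof of Theorem 6.** Write $p=p_{\rm int}\ge L^bd^{-\nu}$.

*Step 1: Thresholds.* By Corollary 13(b), we can fix $\rho=d^\nu/L^{c_3}$ so that w.h.p. every rich node has $|A_v|\ge\rho$. Set $\tau=p\rho/2$. For large $b$, Chernoff bounds show that w.h.p. every rich node is large and every large node has $|A_v|\ge\rho/4$.

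By Lemma 10, we can fix $h'=\lceil d/L^{c_4}\rceil\le h$ so that $|A_t|\le\rho/(8mx)$ for all $t\le h'$. In particular, large nodes lie above $h'$. Put $k=\lceil d/L^{b'}\rceil<h'$. We will choose $b'$ first and $b$ afterwards.

W.h.p. the targets meet every set $A_i\setminus A_j$ of size at least $3L/p$. By Corollary 13(a) with $D=d$ and $s=s(d)$, if $|A_i\setminus(A_j\cup[k])|>x$ then $|A_i\setminus A_j|\gtrsim L^{-ab'}d^\nu$. So, for $b$ large in terms of $b'$, w.h.p. all pairs satisfy
$$S(i)\subseteq S(j)\quad\Longrightarrow\quad|A_i\setminus(A_j\cup[k])|\le x.\tag{10}$$

*Step 2: Inclusion usually means ancestry.* Call $j$ *flawed* if there are $i\notin A_j$ and $t\in A_j$, both above $h'$, such that $P=A_i\setminus(A_j\cup[k])$ has at most $x$ nodes and contains a child of $t$.

Reveal $A_j$. By Lemma 10 there are $\lesssim1$ choices of $t$. By Lemma 14 with $C=A_j$ and $M=\{t\}$, each pair $(i,t)$ has probability $\lesssim(k/d)^a/d$. The expected number of flawed nodes is therefore $\lesssim dL^{-ab'}$.

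We claim that
$$j\text{ not flawed},\quad i\text{ large},\quad S(i)\subseteq S(j)\quad\Longrightarrow\quad i\in A_j.\tag{11}$$
Otherwise $i\in P$, and $|P|\le x$ by (10). The nodes of $P$ have at most $mx$ parents outside $P$, all in $A_j\cup[k]$. Since $j$ is not flawed, none of these is above $h'$. Hence $|A_i|\le x+\rho/8<\rho/4$, which contradicts the largeness of $i$.

*Step 3: Decoding.* Call $j$ *good* if:

- (i) all its parents are rich;
- (ii) no parent is a proper ancestor of another parent;
- (iii) neither $j$, nor any parent, nor any grandparent above $h'$ is flawed.

By Corollary 15(b), the expected number of violations of (i) is at most $m\sum_{j\ge2}d^\chi/(L^2W_{j-1})=O(d/L)$. Given the graph on $[j-1]$ and one draw $u$ of $j$, another draw falls in $A_u\setminus[h]$ with probability at most $|A_u\setminus[h]|L^2/h\lesssim1/d$. So in expectation $\lesssim1$ further nodes violate (ii). Nodes above $h'$ have $\lesssim1$ children, so in expectation $\lesssim dL^{-ab'}$ further nodes violate (iii). Fix $b'$ large. Then w.h.p. all but $o(d)$ nodes are good.

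Let $j$ be good. By (11), its candidates are exactly its large proper ancestors, and these include all its parents. Any other candidate is a proper ancestor of a parent, so it is not kept.

Suppose a parent $u$ is not kept. Then $S(u)\subseteq S(i)$ for some candidate $i\ne u$, and $i\in A_{u'}$ for some parent $u'$. Hence $S(u)\subseteq S(u')$, and (11) and (ii) give $u'=u$. So $i\in A_y$ for some parent $y$ of $u$, and $S(u)\subseteq S(y)$. Then $y$ is large, so it is above $h'$ and not flawed. Now (11) gives $u\in A_y$, contradicting acyclicity.

Every good node thus receives exactly its true parents. Every other node contributes at most $2m$ errors. This proves part 1.

*Step 4: Lower bound.* By Lemmas 3 and 10, for large $b$ the set $U$ of nodes with empty signature has $d-o(d)$ elements w.h.p. It is closed under taking ancestors, so it contains all but $o(d)$ edges. By Lemma 2(b), each edge inside $U$ is misoriented with conditional probability $1/2$.

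By the same symmetry, each ordered pair of names in $U$ is an edge with conditional probability at most $md/(|U|(|U|-1))<1/2$. Declaring no edge inside $U$ therefore minimizes the conditional expected error there. That error is $|E|-o(d)$. ∎

**Proof of Theorem 7.** For part 1, Stage 1 costs $\lesssim d^\alpha$ w.h.p. by Lemma 4 and Corollary 15(a). Toss the coins for all passes in advance. After the first pass with $n\ge d^\theta$, Lemma 16 leaves $\lesssim d^\alpha+d^{1-\theta}\le2d^\theta$ nodes with a twin. This number never increases, so w.h.p. Stage 2 stops with $n\lesssim d^\theta$. A pass costs at most $n(1+L)$ in expectation, and Stage 3 costs at most the final $n$. Markov's inequality gives the claim.

For part 2 with $\alpha\ge1/2$, take $b$ so large that the targets meet at most half of the edges in Lemma 17(a). The others are twin edges. For $\alpha<1/2$, use Lemma 17(b). In both cases the number of disjoint twin edges tends to infinity, and Lemma 2(b) applies.

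For part 3, shuffled names make a non-adaptive target set uniform given its size. Each edge of Lemma 17(a) is untouched with probability at least $\delta^2-o(1)$, and these events are pairwise nonpositively correlated. By Chebyshev's inequality, the number of untouched edges tends to infinity in probability. Apply Lemma 2(b). ∎

**Proof of Theorem 8.** Run Stage 1 and one pass with parameter $n/L^3\ge d^\alpha$, stopping if the budget is exhausted. For large $b$, w.h.p. it is not exhausted. Every node has at most $m$ parents, so Lemmas 2(a) and 16 give $f\lesssim d^\alpha+d/n\le2d/n$. The lower bound follows from Lemmas 17(b) and 2(b). ∎
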